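\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,times}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\m}{\mathcal{M}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}

\title{The Cost of Erroneous Answers from Weak Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A weak comparison oracle must say which of two objects is closer to a hidden target only when the two distances differ by a factor $\alpha$. Kazemi, Chen, Dasgupta and Karbasi showed that $O(1+H(\mu))$ such queries locate a target drawn from a doubling measure $\mu$, and asked what happens when the oracle can err.

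We show that their guarantee cannot be kept, and we find what replaces it. Suppose that the oracle may guess on unclear queries and errs with constant probability on clear ones. Then, for every $\alpha>1$ and on \emph{every} doubling instance, the optimal expected number of queries for failure probability $\delta$ is $\Theta(\sum_t\mu(t)\ell(t)\log(\ell(t)/\delta))$, where $\ell(t)=1+\log(1/\mu(t))$. In particular, $n$ equally spaced points on a line need $\Theta(\log n\log\log n)$ queries. On some doubling instances even a noisy strong oracle pays the same price, so the repetition bound of Karbasi, Ioannidis and Massouli\'e is optimal. Abstention removes the overhead. If the oracle abstains on distances within a factor $1+\epsilon$, the worst-case cost under uniform demand is $\Theta(\log n\log w+w\log(1/\delta))$, where $w=1+\min\{\log n,\log(1/\epsilon)\}$.
\end{abstract}

\section{Introduction}
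Interactive search systems learn what a person wants by asking her simple questions. In comparison-based search she has a target $t$ in mind, sees two objects, and reports the one that is more similar to $t$. Her answers are imperfect in two ways. She cannot resolve small differences between distances, and she sometimes slips on a question that is perfectly clear.

\citet{kazemi} modeled the first imperfection by a \emph{weak oracle}, which may abstain unless one object is $\alpha$ times closer than the other. For a demand $\mu$ with bounded doubling constant, they located the target with a number of queries proportional to the entropy $H(\mu)$. One of their aims was to avoid repeating queries and taking majority votes, which is known to be wasteful in noisy binary search. Their oracle never gives a wrong answer, and they left erroneous answers as an open problem.

One might expect slips to cost a constant factor, as they do in binary search. We show that they cost more, even in the simplest database.

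\begin{example}
A customer is looking for one of $n$ equally spaced, equally popular shades of gray. If she perceives distances exactly but clicks the wrong button one time in ten, $O(\log n)$ comparisons suffice. If she never misclicks but perceives each distance only to within one percent, $O(\log n)$ comparisons again suffice. If she has both imperfections, every algorithm needs $\Omega(\log n\log\log n)$ comparisons.
\end{example}

Noisy binary search avoids repetition because later queries expose earlier mistakes. With a weak oracle, a search that has entered the wrong region compares objects that are almost equidistant from the target. The answers there can imitate those for a different target, and the mistake stays hidden.

\paragraph{Contributions} We prove the following results.
\begin{itemize}
\item For a weak oracle that may guess and slip, we determine the query complexity of every doubling instance up to a constant factor (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound holds for every demand on every space of bounded doubling dimension. The user need not be malicious: apart from random slips, she ranks all objects by fixed perceived distances, which can be arbitrarily close to the true ones.
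\item If the oracle never guesses, the overhead disappears in Euclidean spaces of fixed dimension. It remains on a space with doubling constant $2$, even for the strong oracle (Theorems~\ref{thm:cube} and~\ref{thm:walk}).
\item If the oracle abstains on near-ties, the overhead disappears in all doubling spaces. We give the tight trade-off between the width of the abstention zone and the number of queries (Corollary~\ref{cor:tradeoff}). Under noise, a user who abstains on hard questions can therefore be more useful than one who answers them correctly.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Search through comparisons goes back to \citet{goyal}, and \citet{kim11} introduced heterogeneous demands. Apart from \citet{kazemi}, the closest work is \citet[Theorem~3]{kim12}. For a noisy strong oracle and a doubling demand, they use repetition to obtain $O(\sum_t\mu(t)\ell(t)\log(\ell(t)+1/\delta))$ queries. To our knowledge, the best previous lower bound for a bounded doubling constant was the information-theoretic $\Omega(H(\mu)+\log(1/\delta))$, for either kind of oracle. We close this gap.

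Repetition is avoidable in noisy binary search \citep{feige,karp} and, under structural assumptions, in generalized binary search \citep{nowak}. It is also avoidable in some Euclidean comparison models where the answer probabilities are a known function of the distances \citep{lim,chumbalov}. It is unavoidable when one must learn many separate noisy bits \citep{feige}. That classical fact is the source of our logarithmic factor; our task is to find such bits in every doubling instance. For this we use the metric Ramsey theorem and a pruning idea of \citet{bartal}. Our backtracking algorithm adapts the random walk of \citet{feige}, an approach that \citet{chumbalov} also take.

Comparisons that are arbitrary below a threshold have been studied for sorting and selection \citep{ajtai}, including with additional random errors \citep{anagnostopoulos}. Noisy distance comparisons have been studied for neighbor search and clustering in unknown metrics \citep{addanki,raychaudhury}. \citet{yan} showed that abstentions can be informative in active classification.

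\section{Definitions and Preliminaries}\label{sec:def}
Let $(\m,d)$ be a metric space with $n\ge2$ points, and let $B_x(r)$ be the closed ball of radius $r$ around $x$. The demand $\mu$ is a distribution with support $\m$. Algorithms know $d$ and $\mu$, may be randomized, and may compare any two distinct objects. We write $\log$ for $\log_2$, and set
\[
\ell(t)=1+\log\frac1{\mu(t)},\qquad
\Psi(\mu,\delta)=\sum_t\mu(t)\,\ell(t)\log\frac{\ell(t)}{\delta}.
\]
By convexity, $\Psi(\mu,\delta)\ge(1+H(\mu))\log((1+H(\mu))/\delta)$.

\paragraph{Doubling Measures and Spaces}
The demand is \emph{$c$-doubling} if $\mu(B_x(2r))\le c\,\mu(B_x(r))$ for all $x$ and $r\ge0$. The \emph{doubling dimension} of $\m$ is the logarithm of the least $k$ such that every ball is covered by $k$ balls of half its radius. It is at most $4\log c$ if $\m$ carries a $c$-doubling demand \citep{gupta}. An \emph{$r$-net} of a set is a maximal subset with pairwise distances greater than $r$; it covers the set within distance $r$. We use the standard packing bound: the size of an $r$-separated set of diameter at most $Ar$ is bounded in terms of $A$ and the doubling dimension.

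\paragraph{Erroneous Weak Oracles}
Fix $\alpha>1$ and $p\in(0,1/2)$. A query $(x,y)$ is answered by $x$, $y$ or ``?''. The answer $x$ is \emph{forced} if $\alpha d(x,t)\le d(y,t)$, and symmetrically for $y$.

\begin{definition}
If an answer is forced, it is the only \emph{permitted} answer. Otherwise the permitted answers depend on the type of the oracle.
\begin{itemize}
\item \emph{Guessing:} all three answers are permitted.
\item \emph{Honest:} all are permitted except an object that is strictly farther from $t$ than the other.
\item \emph{$\epsilon$-cautious}, for $0<\epsilon\le\min\{\alpha-1,1/3\}$: only ``?'' is permitted if the larger distance is less than $1+\epsilon$ times the smaller. Otherwise all three are permitted.
\end{itemize}
An oracle of a given type returns a permitted answer with probability at least $1-p$, conditionally on the past.
\end{definition}

Adding noise to the weak oracle of \citet{kazemi} gives an honest oracle. So does adding noise to the \emph{strong} oracle, which always names the closer object. Honest and cautious oracles are special guessing oracles.

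Let $\delta\in(0,1/4]$. An algorithm is \emph{$\delta$-correct} for a class of oracles if, for every target $t$ and every oracle for $t$ in the class, it outputs $t$ with probability at least $1-\delta$. Let $T(t)$ be the supremum, over these oracles, of its expected number of queries. Its \emph{cost} is $\sum_t\mu(t)T(t)$; in lower bounds we may assume that this is finite. Unless stated otherwise, hidden constants depend only on $\alpha$, $p$ and $c$.

\paragraph{Plain Oracles}
Our lower bounds use only simple noise. A \emph{plain} oracle has a fixed intended answer to each query. Independently with probability $p$, it returns a uniformly random other answer instead. In a family of oracles that never intend ``?'', we drop this answer, so the noise just swaps $x$ and $y$. In both cases a single answer has log-likelihood ratio at most $\kappa=\ln(2/p)$ between two intentions.

\begin{lemma}\label{lem:kl}
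Run a $\delta$-correct algorithm on plain oracles $O$ and $O'$ for targets $t$ and $t'$. Let $A\subseteq\m$ contain $t$ but not $t'$, and let $N$ count the queries on which the two intended answers differ. Then
\[
4\kappa\,\E_O[N]\ \ge\ \ln\frac1{\Pr_{O'}[\mathrm{output}\in A]}\ \ge\ \ln\frac1\delta .
\]
\end{lemma}
\begin{proof}
Let $q\ge3/4$ and $q'\le\delta\le1/4$ be the probabilities of an output in $A$ under $O$ and $O'$. By the chain rule, the relative entropy between the two transcripts is at most $\kappa\E_O[N]$. By data processing it is at least $q\ln(1/q')-\ln2\ge\frac14\ln(1/q')$.
\end{proof}

Our lower bounds also hold for persistent noise, where a repeated query returns its earlier answer. Indeed, an algorithm for that model can be run on a plain oracle by storing the answers.

\section{Main Results}\label{sec:main}
We first settle guessing oracles, instance by instance. We then ask how much honesty and caution help.

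\subsection{A Lower Bound for Every Instance}
Call a plain oracle for $t$ \emph{coherent} if there are $\beta<\alpha$ and \emph{perceived distances} $g$, with $d(t,x)\le g(x)\le\beta d(t,x)$ for all $x$, such that it intends $x$ when $g(x)\le g(y)$ and $y$ otherwise. It intends every forced answer, so it is a guessing oracle.

\begin{theorem}\label{thm:lower}
For every metric space and every demand, every algorithm that is $\delta$-correct for coherent oracles has cost $\Omega(\Psi(\mu,\delta))$ against them. The constant depends only on $\alpha$, $p$ and the doubling dimension of $\m$.
\end{theorem}

The proof has three parts. (a) Every set contains a large subset shaped like a well-separated binary tree. (b) For targets in this subset, there are perceived distances under which each query reads just one branching of the tree. (c) The branchings on the path to the target must be read many times.

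Call a set \emph{$\Lambda$-sparse} if it is a singleton, or the disjoint union of two $\Lambda$-sparse sets $a,b$ with $d(a,b)\ge\Lambda\max\{\diam a,\diam b\}$. Such a set comes with a binary tree whose nodes are subsets and whose leaves are points.

\begin{lemma}\label{lem:sparse}
For every $\Lambda\ge2$ there is $\theta>0$, depending only on $\Lambda$ and the doubling dimension, such that every nonempty $A\subseteq\m$ has a $\Lambda$-sparse subset of size at least $|A|^\theta$.
\end{lemma}
\begin{proof}
The metric Ramsey theorem \citep{bartal,mendel} gives an absolute constant $K$ such that every finite metric space $A$ has a subset $A'$, with $|A'|\ge|A|^{1/2}$, that carries an ultrametric $\rho$ with $d\le\rho\le Kd$. After doubling $K$, we may assume that the nonzero values of $\rho$ are powers of $2$.

The balls of $\rho$ form a tree. The children of a ball of $\rho$-diameter $2^i$ are at mutual $d$-distances between $2^i/K$ and $2^i$. By the packing bound there are at most $F=O(1)$ of them.

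Fix an integer $k$ with $2^k\ge K\Lambda$. For a ball $u$ and a residue $r$ modulo $k$, consider the subsets of $u$ whose own tree of balls is binary and whose nonzero $\rho$-distances all have exponents congruent to $r$. Each of these is $\Lambda$-sparse, because $2^i/K\ge\Lambda2^{i-k}$. Let $f_r(u)$ be the largest size of such a subset.

We show by induction that $\prod_rf_r(u)\ge|u|^{1/F}$. This is clear for singletons. Let $u$ have $\rho$-diameter $2^i$, and let $a,b$ be its two largest children, with $|a|\ge|b|$. We have $f_r(u)\ge f_r(a)+f_r(b)$ for $r\equiv i$, and $f_r(u)\ge\max\{f_r(a),f_r(b)\}$ for the other residues. Therefore
\[
\prod_rf_r(u)\ge\prod_rf_r(a)+\prod_rf_r(b)\ge|a|^{1/F}+|b|^{1/F}\ge(|a|+F|b|)^{1/F}\ge|u|^{1/F},
\]
where we used $(1+Fx)^{1/F}\le1+x\le1+x^{1/F}$ for $x\in[0,1]$. Hence $f_r(A')\ge|A|^{1/(2Fk)}$ for some $r$.
\end{proof}

Put a \emph{switch} at each internal node of a sparse set. A \emph{setting} $\omega$ points each switch at one of the two children. Let $t_u(\omega)$ be the leaf reached by following the switches from node $u$, and let $t(\omega)$ be the leaf reached from the root.

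\begin{lemma}\label{lem:local}
There is $\Lambda=\Lambda(\alpha)$ with the following property. For every $\Lambda$-sparse set there are coherent oracles $O_\omega$, with targets $t(\omega)$, such that the intended answer to each query $(x,y)\in\m^2$ is a function of at most one switch. This switch is determined by $(x,y)$ alone.
\end{lemma}
\begin{proof}
Let $\Lambda=L^2$, where $L\ge4$ is so large that
\[
\beta=\max\Big\{\frac{\Lambda+L+4}{\Lambda-L},\ \Big(1+\frac2L\Big)\Big(1+\frac{L+3}\Lambda\Big)\Big\}<\alpha .
\]
For a node $u$ write $\Delta_u=\diam u$, and define its \emph{zone} $Z_u=\{x\in\m:d(x,u)\le L\Delta_u\}$. Siblings have disjoint zones, since $2L<\Lambda$.

Fix $\omega$. We define functions $g_u$ on $\m$ from the leaves upward. At a leaf, let $g_u(x)=d(x,u)$. At an internal node $u$, let $a$ be the child selected by the switch and $b$ the other child. Put $\phi(x)=d(x,a)+2\Delta_a$ and
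\[
g_u(x)=\begin{cases}
g_a(x),&x\in Z_a,\\
\Delta_u+g_b(x),&x\in Z_b,\\
\phi(x),&x\notin Z_a\cup Z_b\text{ and }\phi(x)<\Delta_u,\\
\phi(x)+(L+3)\Delta_b,&x\notin Z_a\cup Z_b\text{ and }\phi(x)\ge\Delta_u.
\end{cases}
\]
Thus objects near the wrong child $b$ are ranked as if the target were $t_b$. We claim that
\begin{equation}\label{eq:inv}
d(x,t_u)\le g_u(x)\le\beta\,d(x,t_u)\qquad\text{and}\qquad g_u(x)\le d(x,u)+2\Delta_u .
\end{equation}
This holds at leaves. At an internal node put $D=d(a,b)$, so that $\Delta_a,\Delta_b\le D/\Lambda$ and $D\le\Delta_u\le D(1+2/\Lambda)$. Note that $t_u=t_a$. By induction, $g_a\le(L+2)\Delta_a<\Delta_u$ on $Z_a$, and likewise for $b$. This gives the last inequality of \eqref{eq:inv} on both zones. Outside them,
\[
g_u(x)\le d(x,u)+\Delta_u+(L+5)D/\Lambda\le d(x,u)+2\Delta_u .
\]
For the first two inequalities there are three cases.
\begin{itemize}
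\item On $Z_a$ they are inherited from $g_a$.
\item On $Z_b$ we have $g_u(x)\ge\Delta_u+d(x,t_b)\ge d(x,t_a)$. Also $g_u(x)\le D(1+(L+4)/\Lambda)$, while $d(x,t_a)\ge D(1-L/\Lambda)$.
\item Elsewhere $d(x,a)>L\Delta_a$, so $d(x,t_a)\le\phi(x)\le(1+2/L)\,d(x,t_a)$. Moreover $\phi(x)\le g_u(x)\le(1+(L+3)/\Lambda)\,\phi(x)$.
\end{itemize}
This proves \eqref{eq:inv}. Let $O_\omega$ be the coherent oracle that uses the function at the root.

We now show by induction that the truth of $g_u(x)\le g_u(y)$ depends on at most one switch. A leaf has no switch. If $x$ and $y$ lie in the zone of the same child $v$, then $g_u(x)-g_u(y)=g_v(x)-g_v(y)$ for both positions of the switch at $u$, and induction applies.

Otherwise, fix the switch at $u$, and name the children $a,b$ as above. The values on $Z_a$ are at most $(L+2)\Delta_a$, and all other values are strictly larger. The values outside the two zones involve no further switch, and each is either below $\Delta_u$ or at least $\Delta_u+(L+3)\Delta_b$. The values on $Z_b$ lie in $[\Delta_u,\Delta_u+(L+2)\Delta_b]$, and equal $\Delta_u$ if $\Delta_b=0$. So the switch at $u$ determines the comparison.
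\end{proof}

\begin{lemma}\label{lem:tree}
Let $S$ be $\Lambda(\alpha)$-sparse, with $|S|\ge4$. Every algorithm that is $\delta$-correct for coherent oracles satisfies
\[
\frac1{|S|}\sum_{t\in S}T(t)\ \ge\ \frac{\log|S|}{8\kappa}\,\ln\frac{\log|S|}{2\delta}.
\]
\end{lemma}
\begin{proof}
Set the switches independently, choosing each child with probability proportional to its size. Then $t(\omega)$ is uniform on $S$. Run the algorithm on $O_\omega$, and let $N_u$ count the queries that Lemma~\ref{lem:local} assigns to the switch at $u$. The left side of the claim is at least $\sum_u\E[N_u]$.

For an internal node $u$, let $a_u,b_u$ be its children, with $A_u=|a_u|/|S|\ge B_u=|b_u|/|S|$. Let
\[
e_u=\Pr[\mathrm{output}\in a_u\mid t(\omega)\in b_u]\le\delta .
\]
The events $\{\mathrm{output}\in a_u,\ t(\omega)\in b_u\}$ are failures. They are disjoint, because $u$ is the lowest common ancestor of the output and the target. Hence $\sum_uB_ue_u\le\delta$.

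Flipping the switch at $u$ maps the law of $\omega$ given $t(\omega)\in a_u$ to its law given $t(\omega)\in b_u$. Apply Lemma~\ref{lem:kl} to each such pair of settings, and average with Jensen's inequality. This gives $4\kappa\,\E[N_u\mid t(\omega)\in a_u]\ge\ln(1/e_u)$, and so
\[
4\kappa\sum_u\E[N_u]\ \ge\ \sum_uA_u\ln\frac1{e_u}.
\]
Put $\gamma_u=\sqrt{A_uB_u}\le A_u$ and $\Gamma=\sum_u\gamma_u$. Since $\ln(1/e_u)\ge1$, we have
\[
(A_u-\gamma_u)\ln\frac1{e_u}\ \ge\ A_u-\gamma_u\ \ge\ \gamma_u\ln\frac{A_u}{\gamma_u}\ =\ \gamma_u\ln\frac{\gamma_u}{B_u}.
\]
Adding $\gamma_u\ln(1/e_u)$, summing, and using the log-sum inequality, we get
\[
\sum_uA_u\ln\frac1{e_u}\ \ge\ \sum_u\gamma_u\ln\frac{\gamma_u}{B_ue_u}\ \ge\ \Gamma\ln\frac\Gamma\delta .
\]
Finally, the binary entropy satisfies $h_2(q)\le2\sqrt{q(1-q)}$. By the chain rule,
\[
\log|S|=\sum_u(A_u+B_u)\,h_2\Big(\frac{B_u}{A_u+B_u}\Big)\le2\Gamma .
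\]
Thus $\Gamma\ge\frac12\log|S|\ge1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $j\ge0$ let $\m_j=\{t:2^{-j-1}<\mu(t)\le2^{-j}\}$. On this class $j+1\le\ell(t)<j+2$. Call it \emph{large} if $|\m_j|\ge2^{j/2}$ and $j\ge j_0$, where $j_0$ is a sufficiently large constant.

From a large class, repeatedly remove the sparse subset given by Lemma~\ref{lem:sparse}, as long as half of the class remains. The removed sets are disjoint, cover at least half of $\m_j$, and each have size at least $2^{\theta j/4}$. By Lemma~\ref{lem:tree},
\[
\sum_{t\in\m_j}\mu(t)T(t)\ \ge\ 2^{-j-1}\,\frac{|\m_j|}2\cdot\Omega\Big(j\log\frac j\delta\Big).
\]
This is a constant fraction of the contribution of $\m_j$ to $\Psi(\mu,\delta)$.

Every other class has $j<j_0$ or mass at most $2^{-j/2}$. Together these classes contribute $O(\log(1/\delta))$ to $\Psi(\mu,\delta)$. Lemma~\ref{lem:kl}, applied to the plain strong oracles of two targets, gives $T(t)=\Omega(\log(1/\delta))$ for every $t$. So this contribution is also at most a constant times the cost.
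\end{proof}

\subsection{A Matching Algorithm}\label{sec:upper}
A \emph{contest} repeats one query. An object \emph{wins} if more than half of the answers name it, and the contest is \emph{sound} if more than half of the answers are permitted. In a sound contest a forced answer wins, and an object that is not permitted does not win. By Azuma's inequality, $O(\log(1/\eta))$ repetitions make a contest sound with probability at least $1-\eta$, conditionally on the past.

A \emph{halving step} is essentially one iteration of \textsc{Worcs-I} \citep{kazemi}. It leaves a singleton unchanged. Given a set $\vv$ of diameter $\Delta>0$, it takes a $\frac{\Delta}{8(\alpha+1)}$-net of $\vv$ and holds a contest between every two net points that are more than $\Delta/8$ apart. It picks a net point $z$ that won all its contests, or any net point if there is none, and returns $\vv\cap B_z(\Delta/4)$.

The step holds $O(1)$ contests and at least halves the diameter. If $t\in\vv$ and the contests are sound, it keeps $t$. Indeed, the net point $z^*$ nearest to $t$ is forced in all its contests. Hence $d(z,z^*)\le\Delta/8$ and $d(z,t)\le\Delta/4$.

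\begin{lemma}\label{lem:scales}
Let $\mu$ be $c$-doubling. If sets $\vv_1,\dots,\vv_J$ contain $t$ and their diameters satisfy $0<\Delta_{j+1}\le\Delta_j/2$, then $J=O(\ell(t))$.
\end{lemma}
\begin{proof}
Some $y\in\vv_j$ has $\Delta_j/2\le d(t,y)\le\Delta_j$. The ball $B_y(\Delta_j/8)$ lies in $B_t(2\Delta_j)\setminus B_t(\Delta_j/4)$. Its mass is at least $c^{-5}\mu(B_y(4\Delta_j))\ge c^{-5}\mu(B_t(2\Delta_j))$. Hence $\mu(B_t(2\Delta_{j+3}))\le(1-c^{-5})\,\mu(B_t(2\Delta_j))$. All these balls around $t$ have mass at least $\mu(t)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $c$-doubling demand there is a $\delta$-correct algorithm for guessing oracles with $T(t)=O(\ell(t)\log(\ell(t)/\delta))$ for all $t$. Hence the optimal cost of every $c$-doubling instance is $\Theta(\Psi(\mu,\delta))$.
\end{theorem}
\begin{proof}
In attempt $k=1,2,\dots$, start from $\m$ and apply $2^k$ halving steps. Stop if the result is a singleton, and output it. With $O(k+\log(1/\delta))$ repetitions per contest, all contests of the attempt are sound except with probability $\delta4^{-k}$. The failure probability is therefore at most $\delta$.

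By Lemma~\ref{lem:scales}, there is $k_0$ with $2^{k_0}=O(\ell(t))$ such that each attempt $k\ge k_0$ stops with probability at least $15/16$. Attempt $k$ makes $O(2^k(k+\log(1/\delta)))$ queries, so the expected total is $O(2^{k_0}(k_0+\log(1/\delta)))$. Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

The restarts keep the expectation small, since one mistake could otherwise lead the search into a much deeper part of the space. Without slips no repetition is needed, and $O(\ell(t))$ queries suffice. So guessing alone causes no overhead.

\subsection{Lower Bounds for Honest and Cautious Oracles}
The oracles of Lemma~\ref{lem:local} sometimes intend the slightly farther object. In the next example the metric itself hides mistakes, and the intended answers for each target are known to the algorithm.

\begin{theorem}\label{thm:cube}
Let $n=2^h$. In each case below there is an $n$-point space, with uniform demand and $c=2$, on which every $\delta$-correct algorithm has the stated cost.
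\begin{enumerate}
\item[(i)] Against the plain strong oracle, the cost is $\Omega(h\log(h/\delta))$.
\item[(ii)] Against the plain oracle that intends ``?'' when the distance ratio is below $1+\epsilon$, and the closer object otherwise, the cost is $\Omega(h\log(1+m)+m\log(1/\delta))$, where $m=\min\{h,\lfloor\log_3(1/\epsilon)\rfloor\}$.
\end{enumerate}
The first oracle is honest. The second is both honest and $\epsilon$-cautious.
\end{theorem}
\begin{proof}
In case (i) put $m=h$; it then suffices to prove the bound of (ii). Let $\m=\{0,1\}^h$. Divide the coordinates into consecutive blocks of length $m$, except that the first block may be shorter. Put
\[
d(x,y)=\sum_j\lambda_j|x_j-y_j|,
\]
where $\lambda_1=1$, $\lambda_{j+1}=\lambda_j/3$ inside a block, and $\lambda_{j+1}=\epsilon\lambda_j/3$ between blocks. Note that $\sum_{i>j}\lambda_i<\lambda_j/2$.

Given $r$, let $j$ be the first index with $3\lambda_j/2\le r$, or $h+1$ if there is none. Then $B_x(r)$ contains all points that agree with $x$ before coordinate $j$. Every point of $B_x(2r)$ agrees with $x$ before coordinate $j-1$, because $2r<3\lambda_{j-1}\le\lambda_{j-2}$ when $j\ge3$. Thus $c=2$.

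\emph{(a) What a query reveals.} Let $x$ and $y$ first differ at coordinate $j$. We say that the query lies in the block of $j$. The closer object is the one that agrees with $t_j$, and the two distances differ by an amount between $\lambda_j/2$ and $3\lambda_j/2$. If $t$ agrees with $x$ on all earlier blocks, both distances are less than $3^m\lambda_j/2$. Their ratio then exceeds $1+3^{-m}$, so the query is a noisy read of the bit $t_j$. Otherwise, which can happen only in (ii), both distances are at least $3\lambda_j/\epsilon$, and the intended answer is ``?''.

\emph{(b) The term $m\log(1/\delta)$.} Flipping a bit $t_j$ of the last block changes the intended answer only for pairs that first differ at $j$. Apply Lemma~\ref{lem:kl} to each of these $m$ bits and add.

\emph{(c) The term $h\log(1+m)$.} Let $t$ be uniform. For a fixed random seed, at most $3^N$ outputs are possible within $N$ queries. So success within $N$ queries has probability at most $3^N/n$. Together with (b), this gives cost $\Omega(h)$, and we may assume that $m$ exceeds a large constant.

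Regard the queries and the final output as \emph{moves}. A query \emph{proposes} the common value of $x$ and $y$ on the blocks before its own. The output proposes all blocks. Let $\tau_b$ be the index of the first move that correctly proposes the first $b$ blocks, with $\tau_0=1$. Put $N=\lfloor m\ln m/(4\kappa)\rfloor$. We claim that, for every block $b$ of length $m$,
\begin{equation}\label{eq:stage}
\Pr[\tau_b<\infty\text{ and }\tau_b-\tau_{b-1}\le N]\le1/4 .
\end{equation}
Condition on the seed, the first $b-1$ blocks, and the answers before move $\tau_{b-1}<\infty$. By (a), block $b$ is still uniform. Simulate up to $N$ further queries, giving the intended answer ``?'' to all queries in blocks after $b$. The simulation can be coupled to make the same moves as the real run, up to and including move $\tau_b$. Its transcript determines moves $\tau_{b-1},\dots,\tau_{b-1}+N$, and hence at most $N+1$ proposals for block $b$.

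Each simulated answer depends on at most one bit of block $b$, so these bits are independent given the transcript. At least $m/2$ of them were read at most $2N/m$ times. Such a bit has posterior odds at most $e^{2\kappa N/m}\le\sqrt m$. Every value of the block therefore has posterior probability at most
\[
\Big(1-\frac1{2\sqrt m}\Big)^{m/2}\le e^{-\sqrt m/4}.
\]
For large $m$ we have $(N+1)e^{-\sqrt m/4}\le1/4$, which proves \eqref{eq:stage}.

On success all $\tau_b$ are finite, and at least $\sum_b(\tau_b-\tau_{b-1})$ queries were made. Success has probability at least $3/4$. By \eqref{eq:stage}, the cost is at least $\lfloor h/m\rfloor N/2=\Omega(h\log m)$.
\end{proof}

Part (i) shows that the bound of \citet{kim12} for noisy strong oracles cannot be improved in its dependence on the entropy or on $\delta$.

\subsection{Searching with Certificates}
To beat repetition, an algorithm must be able to check cheaply that it is still near the target.

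\begin{definition}
Given $z\in\m$ and $r\ge0$, let $U=\m\setminus B_z((\alpha+1)r)$. A \emph{certificate} for $(z,r)$ is a set $Y\subseteq U$ such that, for every target $t\in U$, there is $y\in Y$ for which $z$ is not a permitted answer to $(z,y)$.
\end{definition}

To \emph{test} $(z,r)$, hold the contests $(z,y)$ for $y\in Y$, and pass if $z$ wins all of them. Suppose that these contests are sound. If $t\in B_z(r)$, then $z$ is forced in each one and the test passes. Conversely, if the test passes, then $t\in B_z((\alpha+1)r)$.

\begin{lemma}\label{lem:cert}
For $\epsilon$-cautious oracles and a $c$-doubling demand, every $(z,r)$ has a certificate of size $O(\log(1/\epsilon))$. For honest oracles on a subset of Euclidean space, it has one whose size is bounded in terms of the dimension.
\end{lemma}
\begin{proof}
Assume that $U$ is nonempty. In the cautious case, let $y_0$ be a point of $U$ nearest to $z$, at distance $s$. Let $Y$ consist of $y_0$ and, for each integer $0\le i\le\log(2/\epsilon)$, a $(2^is/\alpha)$-net of the annulus $\{v\in U:2^is\le d(z,v)<2^{i+1}s\}$. Each net has $O(1)$ points. If $t$ lies in one of these annuli, the nearest point of its net is forced against $z$. Any other $t\in U$ has $d(z,t)>2s/\epsilon$. Then $d(z,t)$ and $d(y_0,t)$ both exceed $s/\epsilon$ and differ by at most $s$, so only ``?'' is permitted for $(z,y_0)$.

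In the Euclidean case, cover space by a bounded number of cones with apex $z$ and angular diameter below $60^\circ$. From each cone that meets $U$, take a point $y\in U$ nearest to $z$. Every $t\in U$ in that cone has $d(z,t)\ge d(z,y)$, and hence $d(y,t)<d(z,t)$ by the law of cosines.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Walk}$(N)$, for certificates of size at most $w$}
\begin{algorithmic}[1]
\State Create a stack that contains $\m$
\For{$N$ rounds}
\State Let $\vv$ be the top set, let $z\in\vv$, and let $r=\diam\vv$
\If{the test of $(z,r)$ passes}
\State Apply $\lceil\log(2\alpha+2)\rceil+w$ halving steps to $B_z((\alpha+1)r)$, and push the result
\Else
\State Pop $\vv$
\EndIf
\EndFor
\State \Return a point of the top set
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Let $\mu$ be $c$-doubling, and suppose that every $(z,r)$ has a certificate of size at most $w$, where $w\ge2$. Then there is a $\delta$-correct algorithm with
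\[
T(t)=O\big(\ell(t)\log w+w\log(w/\delta)\big)\qquad\text{for all }t.
\]
\end{theorem}
\begin{proof}
We show that (a) \textsc{Walk} makes steady progress, (b) little progress is needed, and (c) its result can be confirmed cheaply. The set $\m$ has an empty certificate, so the bottom entry is never popped.

(a) A round holds $O(w)$ contests. With $O(\log w)$ repetitions each, all are sound with probability at least $39/40$. Call a stack entry \emph{good} if it contains $t$, and \emph{bad} otherwise. Let $\Phi$ be the number of good entries minus the number of bad ones. In a sound round, a good entry passes its test, and any passed test leads to a good push. So a sound round pushes a good entry or pops a bad one, and raises $\Phi$ by one. Any other round lowers $\Phi$ by at most one. By Markov's inequality, with probability at least $9/10$ at most $N/4$ rounds are unsound. The final stack then has more than $N/2$ good entries.

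(b) Take a good entry that is neither a singleton nor the bottom entry. The last $w$ halving steps that created it returned $w$ sets that contain $t$ and have positive diameter. The first has at most half the diameter of the entry below, and each later one has at most half the diameter of its predecessor. Diameters never increase up the stack, so we can concatenate these sequences over all such entries. By Lemma~\ref{lem:scales}, the stack has at most $J=O(1+\ell(t)/w)$ good entries that are not singletons. All entries above a singleton are copies of it. Hence, for $N\ge2J$, \textsc{Walk}$(N)$ returns $t$ with probability at least $9/10$.

(c) In attempt $k=1,2,\dots$, let $z$ be the result of \textsc{Walk}$(2^k)$. A sound test of $(z,0)$ passes exactly when $z=t$. Run this test with error probability $2^{-k-3}$. If it passes, run it again with error probability $\delta$. If it passes again, output $z$. The probability of a wrong output is at most $\sum_k2^{-k-3}\delta\le\delta$.

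Apart from its second test, attempt $k$ makes $O(2^kw\log w)$ queries. Once $2^k\ge2J$, it fails to stop with probability at most $\frac1{10}+\frac1{16}+\frac14<\frac12$. These queries therefore total $O(Jw\log w)$ in expectation. The expected number of second tests is at most $1/8$ on wrong candidates and at most $4/3$ on $t$. Each makes $O(w\log(w/\delta))$ queries.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Fix $c\ge2$, let $n$ be a power of two, and put $w=1+\min\{\log n,\log(1/\epsilon)\}$. For $\epsilon$-cautious oracles, the largest optimal cost of an $n$-point instance with uniform $c$-doubling demand is
\[
\Theta\big(\log n\,\log w+w\log(1/\delta)\big).
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:cube}(ii). For the upper bound, use Theorem~\ref{thm:upper} if $\epsilon\le1/n$. Otherwise use Lemma~\ref{lem:cert} and Theorem~\ref{thm:walk}.
\end{proof}

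Table~\ref{tab:summary} collects the results. Its second and fifth rows show the value of abstention. For any fixed $\epsilon$, every doubling instance can be searched at cost $O(H(\mu)+\log(1/\delta))$ with a cautious oracle, and this is impossible with the strong oracle.

\begin{table}[ht]
\centering
\caption{Optimal cost with erroneous answers, for $c$-doubling demands}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Oracle & Instance & Cost\\
\midrule
Guessing & Every & $\Theta(\Psi(\mu,\delta))$\\
Honest or strong & Worst uniform & $\Theta(\log n\,\log((\log n)/\delta))$\\
Honest & Euclidean, fixed dimension & $O(H(\mu)+\log(1/\delta))$\\
$\epsilon$-cautious & Worst uniform & $\Theta(\log n\,\log w+w\log(1/\delta))$\\
$\epsilon$-cautious, fixed $\epsilon$ & Every & $O(H(\mu)+\log(1/\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined how far the entropy bound for weak oracles extends to erroneous answers. If the user guesses on unclear queries, the bound fails on every doubling instance, and majority voting with restarts is optimal. If she abstains on near-ties, it survives, at a price that is doubly logarithmic in $1/\epsilon$. We did not optimize the dependence on $c$, $\alpha$ and $p$. Our bounds for honest and cautious oracles are tight in the worst case, and an instance-by-instance characterization for these two types remains open.

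\begin{thebibliography}{99}\small
\bibitem[Addanki et~al.(2021)]{addanki} R.~Addanki, S.~Galhotra, and B.~Saha. How to design robust algorithms using noisy comparison oracle. \emph{PVLDB}, 14, 2021.
\bibitem[Ajtai et~al.(2009)]{ajtai} M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson. Sorting and selection with imprecise comparisons. In \emph{ICALP}, 2009.
\bibitem[Anagnostopoulos et~al.(2015)]{anagnostopoulos} A.~Anagnostopoulos, L.~Becchetti, A.~Fazzone, I.~Mele, and M.~Riondato. The importance of being expert: Efficient max-finding in crowdsourcing. In \emph{SIGMOD}, 2015.
\bibitem[Bartal et~al.(2005)]{bartal} Y.~Bartal, N.~Linial, M.~Mendel, and A.~Naor. On metric Ramsey-type phenomena. \emph{Annals of Mathematics}, 162, 2005.
\bibitem[Chumbalov et~al.(2024)]{chumbalov} D.~Chumbalov, L.~Klein, L.~Maystre, and M.~Grossglauser. Fast interactive search under a scale-free comparison oracle. In \emph{UAI}, 2024.
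\bibitem[Feige et~al.(1994)]{feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23, 1994.
\bibitem[Goyal et~al.(2008)]{goyal} N.~Goyal, Y.~Lifshits, and H.~Sch\"utze. Disorder inequality: A combinatorial approach to nearest neighbor search. In \emph{WSDM}, 2008.
\bibitem[Gupta et~al.(2003)]{gupta} A.~Gupta, R.~Krauthgamer, and J.~R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In \emph{FOCS}, 2003.
\bibitem[Karbasi et~al.(2011)]{kim11} A.~Karbasi, S.~Ioannidis, and L.~Massouli\'e. Content search through comparisons. In \emph{ICALP}, 2011.
\bibitem[Karbasi et~al.(2012)]{kim12} A.~Karbasi, S.~Ioannidis, and L.~Massouli\'e. Comparison-based learning with rank nets. In \emph{ICML}, 2012. arXiv:1206.4674.
\bibitem[Karp and Kleinberg(2007)]{karp} R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.
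\bibitem[Kazemi et~al.(2018)]{kazemi} E.~Kazemi, L.~Chen, S.~Dasgupta, and A.~Karbasi. Comparison based learning from weak oracles. In \emph{AISTATS}, 2018. arXiv:1802.06942.
\bibitem[Lim and Auer(2011)]{lim} S.~H. Lim and P.~Auer. Noisy search with comparative feedback. In \emph{UAI}, 2011. arXiv:1202.3741.
\bibitem[Mendel and Naor(2007)]{mendel} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{Journal of the European Mathematical Society}, 9, 2007.
\bibitem[Nowak(2009)]{nowak} R.~D. Nowak. Noisy generalized binary search. In \emph{NIPS}, 2009.
\bibitem[Raychaudhury et~al.(2026)]{raychaudhury} R.~Raychaudhury, A.~Esmailpour, S.~Galhotra, and S.~Sintos. Metric $k$-clustering using only weak comparison oracles. arXiv:2601.19333, 2026.
\bibitem[Yan et~al.(2016)]{yan} S.~Yan, K.~Chaudhuri, and T.~Javidi. Active learning from imperfect labelers. In \emph{NIPS}, 2016.
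\end{thebibliography}
\end{document}
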